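# Exploration with a Fixed Coarse Partition: Constructing Bounded Concentrability for Batch Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finite-sample guarantees for approximate policy and value iteration assume a sampling distribution with bounded concentrability. We construct such a distribution for discounted Markov Decision Processes with a general state space and $A$ actions, using only episodes from the initial distribution. Our one structural assumption is a known partition into $N$ cells such that, within a cell, the next-state distributions under the same action differ by at most $(1-\gamma)/(100A)$ in total variation. We give a tabular algorithm that sees only the cells and uses neither rewards nor a function space. After $n$ episodes per cell it returns a distribution $\nu$ such that, with high probability, the occupancy measure of every policy satisfies $d^\pi(|f|)\le 9NA\|f\|_{L_2(\nu)}+\tilde O(n^{-1/2})\|f\|_\infty$ for all bounded $f$. The partition is never refined. For a fixed problem, the second term can be dropped after finitely many episodes, at the cost of doubling the first. Under this assumption, reinforcement learning therefore reduces to black-box regression with the same rate, up to logarithms and an additive $\tilde O(n^{-1/2})$. Lower bounds, for $\gamma\ge1/2$, show that a coefficient polynomial in $N$ requires a resolution of order $(1-\gamma)/A$, and that the classical supremum form of concentrability cannot be guaranteed at any positive resolution when $\gamma A>1$.

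**Keywords:** reinforcement learning, exploration, concentrability, state aggregation, finite-sample analysis

## 1. Introduction

Batch reinforcement learning (RL) algorithms fit action-value functions to transitions drawn from a distribution $\nu$. Their analysis has two steps. A statistical argument bounds a Bellman residual in $L_2(\nu)$, and a change of measure turns this into a bound on the performance loss (Munos, 2003; Antos et al., 2008; Munos and Szepesvári, 2008; Chen and Jiang, 2019). Farahmand et al. (2016) carried out the first step at the minimax rate for regularized policy iteration (REG-LSPI) in nonparametric function spaces. Their second step needs finite *concentrability coefficients*, and they leave the choice of $\nu$ to the user.

That choice is the exploration problem. Provable methods for continuous state spaces either refine a partition as the target accuracy increases (Kakade et al., 2003; Sinclair et al., 2023), or build confidence sets for one particular function space (Maran et al., 2024; Hu and Simchi-Levi, 2026). Either way, exploration is tied to estimation.

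Some successful heuristics keep the two apart. They count or revisit the cells of a crude partition and leave the fine structure to a separate learner (Tang et al., 2017; Ecoffet et al., 2021). The theory of state aggregation does not explain this, because its bounds contain a term proportional to the aggregation error that no amount of data removes (Dong et al., 2019).

We show that this error floor disappears when the partition is used only for exploration. Once the cells pass a threshold that does not depend on the target accuracy, they suffice to cover every policy on every measurable set. This includes policies and sets that are invisible at the level of cells.

### 1.1 Contributions

The algorithmic contribution is CELL-EXPLORE (Section 4), a tabular method whose cost per transition is linear in the number of actions.

The main theoretical contribution is Theorem 2. Suppose that within each of $N$ known cells the transitions agree up to $(1-\gamma)/(100A)$ in total variation. Then CELL-EXPLORE produces a distribution with $L_2$-concentrability $9NA$, up to an uncovered mass $\tilde O(n^{-1/2})$. To our knowledge, this is the first guarantee of vanishing uncovered mass from a fixed, inexact abstraction. It has three consequences:

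- On a compact metric space, one algorithm achieves bounded concentrability, up to the same vanishing mass, for all finite-action problems whose transitions are continuous in total variation (Corollary 3).
- Under the cell assumption, the rate of any distribution-free regression method for the Bellman targets carries over to RL with exploration (Theorem 5 and Corollary 6).
- For Sobolev spaces, the other assumptions of Farahmand et al. (2016) imply the cell assumption. REG-LSPI run on our distribution therefore needs no concentrability assumption (Corollary 7).

Theorem 8 gives the lower bounds. In particular, the *expected* concentrability of Farahmand et al. (2010) can be guaranteed by exploration in problems where the older supremum version cannot.

## 2. Background and Notation

### 2.1 Markov Decision Processes

We consider a Markov Decision Process (MDP) with measurable state space $\mathcal X$, finite action set $\mathcal A$ of size $A$, transition kernel $P$, rewards in $[0,1]$ with mean $r$, discount factor $\gamma\in[0,1)$, and initial distribution $\rho$. Put $h=1-\gamma$ and $H=1/h$.

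Policies may be randomized and history dependent. The occupancy measure of a policy $\pi$ is
$$d^\pi=h\sum_{t\ge1}\gamma^{t-1}\,\mathbb P^\pi\{(x_t,a_t)\in\cdot\,\},\qquad x_1\sim\rho .$$
We write $V^\pi,Q^\pi,V^*,Q^*$ for the value functions and $T^\pi,T^*$ for the Bellman operators. The performance loss is $\mathrm{Loss}(\pi)=\int (V^*-V^\pi)\,d\rho$.

### 2.2 Norms and Operators

For a measure $\mu$, let $\mu(f)=\int f\,d\mu$ and $\|f\|_\mu^2=\mu(f^2)$. Let $P_af(x)=\int f(y)P(dy|x,a)$ and $\bar P=A^{-1}\sum_aP_a$. The total variation distance is $\mathrm{TV}(\mu,\mu')=\sup_S|\mu(S)-\mu'(S)|$, and $z_+=\max\{z,0\}$.

### 2.3 The Learning Problem

The learner can start an episode at $x_1\sim\rho$ and end it at any time. It cannot place the system in a state of its choice. A *sampler* is a policy together with a stopping rule. In one fresh episode it stops at a state-action pair, whose law we call $\nu$, and observes the ensuing reward and next state. Repeating this gives the i.i.d. data that batch algorithms require.

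## 3. Batch Algorithms and Concentrability

We consider two families of batch algorithms, each run for iterations $k=0,\dots,K-1$.

*Approximate policy iteration* (API) starts from a deterministic stationary policy $\pi_0$. It computes a bounded estimate $\hat Q^{(k)}$ of $Q^{\pi_k}$ and lets $\pi_{k+1}$ be greedy for it. Its residuals are $\varepsilon_k=\hat Q^{(k)}-T^{\pi_k}\hat Q^{(k)}$, and it returns $\pi_K$. REG-LSPI is an instance.

*Fitted Q-iteration* (FQI) starts from $\hat Q^{(0)}=0$. It obtains $\hat Q^{(k+1)}$ by regressing $R+\gamma\max_a\hat Q^{(k)}(x',a)$ on fresh samples. Its residuals are $\varepsilon_k=\hat Q^{(k+1)}-T^*\hat Q^{(k)}$. As in Scherrer and Lesner (2012), we let it return the policy that is greedy for $\hat Q^{(K-t+1)}$ at each time $t\le K$, and arbitrary afterwards.

Both families need the following property of $\nu$.

**Definition 1 (Cover)** *A distribution $\nu$ on $\mathcal X\times\mathcal A$ is a $(C,\eta)$-cover if, for every policy $\pi$ and every bounded measurable $f$,*
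$$d^\pi(|f|)\le C\|f\|_\nu+\eta\|f\|_\infty .$$

For $\eta=0$ this says that every $d^\pi$ has a density with respect to $\nu$ whose $L_2(\nu)$-norm is at most $C$. This is the expected concentrability of Farahmand et al. (2010, 2016), applied to the discounted occupancy measure. The supremum version has $\nu(|f|)$ in place of $\|f\|_\nu$.

## 4. The Exploration Algorithm

Let $\chi:\mathcal X\to\{1,\dots,N\}$ be a measurable map with nonempty cells $\mathcal X_j=\chi^{-1}(j)$, and write $c_t=\chi(x_t)$. Given $n\ge2$ and $0<\delta<1$, set
$$\theta=\frac h{12},\qquad L=\lceil H\ln n\rceil,\qquad \ell=\ln\frac{6N^2ALn}{\delta},\qquad \beta=\frac{h^2}{6\ell}.$$

For each target cell $j$, the algorithm keeps a table $Q_t(c,a)\in(0,1]$, for $t<L$ and $c\ne j$. Define
$$U_t(c)=\max_aQ_t(c,a),\qquad g_t(c,a)=1-\frac{Q_t(c,a)}{U_t(c)} .$$
The *table's policy* singles out one maximizer of $Q_t(c,\cdot)$. It plays each other action with probability
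$$p_t(a|c)=\frac{\theta}{A\,(g_t(c,a)+\theta)},\tag{1}$$
and gives the remaining probability to the maximizer.

**Algorithm 1** CELL-EXPLORE$(\chi,\gamma,n,\delta)$

For each $j=1,\dots,N$, initialize $Q\equiv1$ and repeat the following for $k=1,\dots,n$.

1. Let $\pi_{j,k}$ be the table's policy. Run it until time $\tau=\min\{L,\ \text{first } t \text{ with } c_t=j\}$.
2. Set $Y_\tau=\mathbb I\{c_\tau=j\}$. For $t=\tau-1,\dots,1$, compute
$$O_t=\big(Y_{t+1}/2-U_t(c_t)\big)_+,\qquad W_t=Y_{t+1}-O_t,\qquad Y_t=Q_t(c_t,a_t)+O_t .$$
3. For each $t<\tau$, replace $Q=Q_t(c_t,a_t)$ by $\min\{1,\,Q\,e^{\beta(W_t-Q)}\}$.

Return the following sampler. Draw $j$ and $k$ uniformly and run $\pi_{j,k}$ until $\tau$. Then take $G$ uniformly random actions, where $\mathbb P\{G=i\}=2^{-i-1}$ for $i\ge0$. Stop at the current state, paired with a uniformly random action.

An episode costs $O(LA)$ operations and changes fewer than $L$ entries, so all the policies can be stored as a list of changes. A draw from the sampler takes at most $L+1$ transitions on average.

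Several ingredients are borrowed. Jin et al. (2020) run one learner per target in tabular MDPs. Returning to a cell and then acting randomly is the principle of Go-Explore (Ecoffet et al., 2021). Rule (1) is inverse gap weighting (Abe and Long, 1999) with relative gaps, as in Foster and Krishnamurthy (2021). Step 3 is an exponentiated gradient update (Kivinen and Warmuth, 1997). The analysis combines optimism with a telescoping sum, as Jin et al. (2018) and Dong et al. (2019) do. The new ingredients are the term $O_t$ and the comparison with a *squared* value.

### 4.1 Why Squares, and Why the Term $O_t$?

This subsection gives intuition only. Suppose that a transition of small probability $\zeta$ is available only at some states of a cell, under an action that depends on the state. A policy that sees the state can use it. A policy that sees only the cell must guess, and may gain only about $\zeta\theta/A$. These losses compound, so we cannot hope to match the best probability of reaching a target up to a constant. We can hope to match its square, because $\zeta^2\le\zeta\theta/A$ once $\zeta\le\theta/A$.

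A second difficulty is that a table entry averages over all the ways of entering its cell. A valuable rare transition that is available only after one particular predecessor gets diluted. The term $O_t$ passes part of any large jump in value back to that predecessor. The same amount is subtracted from the target $W_t$, so no value is counted twice.

## 5. Theoretical Analysis

**Assumption A1 (Resolution)** *There is a $\zeta\le(1-\gamma)/(100A)$ such that $\mathrm{TV}\big(P(\cdot|x,a),P(\cdot|x',a)\big)\le\zeta$ for all $a$ whenever $\chi(x)=\chi(x')$.*

The assumption concerns the law of the full next state, not only its cell. It places no restriction on the rewards or on how the transitions vary inside a cell. For example, let the next state be a measurable function of $F(x,a)+\sigma\xi$, where $\xi$ is standard Gaussian and $F(\cdot,a)$ is $B$-Lipschitz. Then cells of diameter $\sigma(1-\gamma)/(50BA)$ suffice. The assumption generally excludes deterministic dynamics on a continuum, and for a grid $N$ is exponential in the dimension.

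### 5.1 Coverage

**Theorem 2** *Let Assumption A1 hold, and put*
$$\eta=8H\ell\sqrt{N^3AL/n}.$$
*With probability at least $1-\delta$, the distribution $\nu$ returned by Algorithm 1 has the following properties.*

*(a) It is a $(9NA,\eta)$-cover.*

*(b) If for every cell $\sup_\pi d^\pi(\mathcal X_j\times\mathcal A)$ is either zero or at least $2\eta/N$, then it is an $(18NA,0)$-cover.*

The proof is in Appendix A. The resolution $\zeta$ appears nowhere in the conclusion. Since there are finitely many cells, the condition in (b) holds for any fixed MDP once $n$ is large. A finite amount of exploration then yields a sampler that serves every reward function, function space and accuracy.

The resolution need not be known.

**Corollary 3** *Let $\mathcal X$ be a compact metric space, and fix finite measurable partitions $\chi_1,\chi_2,\dots$ whose cell diameters tend to zero. There is an algorithm using at most $n$ episodes with the following property. If each map $x\mapsto P(\cdot|x,a)$ is continuous in total variation, then for $n\ge n_0$ it returns a $\big(C,\,C\ln^{3/2}(n/\delta)/\sqrt n\big)$-cover with probability at least $1-\delta$. Here $C$ and $n_0$ depend only on the modulus of continuity, the partitions, $A$ and $\gamma$.*

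**Proof** Let $\chi_i$ have $N_i$ cells. Run Algorithm 1 on $\chi_i$ with $\lfloor n/(2i^2N_i)\rfloor$ episodes per cell whenever this number is at least 2. Give the resulting distribution $\nu_i$ weight $1/(2i^2)$ in a mixture $\nu$, and assign the leftover weight to any sampler. By uniform continuity, some $\chi_i$ satisfies Assumption A1. Apply Theorem 2 to it and use $\|f\|_{\nu_i}\le\sqrt2\,i\,\|f\|_\nu$. ■

### 5.2 Error Propagation

The next lemma restates standard arguments (Munos, 2003; Scherrer and Lesner, 2012) in terms of covers. Appendix B contains a proof.

**Lemma 4** *If $\nu$ is a $(C,\eta)$-cover, then the output $\hat\pi$ of API or FQI satisfies*
$$\mathrm{Loss}(\hat\pi)\le 2H\sum_{k=0}^{K-1}\big(C\|\varepsilon_k\|_\nu+\eta\|\varepsilon_k\|_\infty\big)+H\gamma^K .$$

### 5.3 Performance Loss

Let $\mathcal G=\{r+\gamma PV:\ V \text{ measurable},\ 0\le V\le H\}$. We say that a regression method has *rate* $\epsilon_m$ if the following holds for every design $\mu$ on $\mathcal X\times\mathcal A$ and every $[0,H]$-valued response with conditional mean $f\in\mathcal G$. From $m$ i.i.d. samples, the method returns a $[0,H]$-valued $\hat f$ with $\mathbb E\|\hat f-f\|_\mu\le H\epsilon_m$.

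**Theorem 5 (Reduction to Regression)** *Let Assumption A1 hold. Run Algorithm 1, and then $L$ iterations of FQI with $m$ samples each, using a regression method of rate $\epsilon_m$. This takes $Nn+Lm$ episodes, and*
$$\mathbb E\,\mathrm{Loss}(\hat\pi)\le 2H^2L\,(9NA\,\epsilon_m+\eta)+H(1/n+\delta).$$

**Proof** Condition on the exploration phase and on the event of Theorem 2. Given the earlier iterations, the $k$th regression has conditional mean $T^*\hat Q^{(k)}\in\mathcal G$. Hence $\mathbb E\|\varepsilon_k\|_\nu\le H\epsilon_m$ and $\|\varepsilon_k\|_\infty\le H$. Apply Lemma 4 with $\gamma^L\le1/n$. Off the event, the loss is at most $H$. ■

The regression method plays no part in exploration, so any adaptivity it has is inherited.

**Corollary 6** *Let $\mathcal X=[0,1]^d$. There is an algorithm that knows only $d$, $A$, $\gamma$ and $n\ge3$, uses at most $n$ episodes, runs in time polynomial in $n$, and has the following property for all $s,B>0$. Suppose that $r(\cdot,a)$ and $P_aV$ have $C^s$ Hölder norm at most $B$ for all $a$ and all measurable $0\le V\le1$. Then*
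$$\mathbb E\,\mathrm{Loss}(\hat\pi)\le c(s,B,d,A,\gamma)\,n^{-s/(2s+d)}\ln^2n .$$

The exponent is minimax optimal already for $\gamma=0$, where the problem contains binary classification (Audibert and Tsybakov, 2007).

We now return to REG-LSPI. Take $\mathcal X=[0,1]^d$, $A\ge2$, $\gamma>0$ and $s>d/2$. Let $\mathcal F$ consist of the functions in the Sobolev space $\mathbb W^s$ that are bounded by $H$, and let the regularizer $J$ on $\mathcal F$ be the Sobolev norm. Assumption A7 of Farahmand et al. (2016) reads
$$J(T^\pi Q)\le L_R+\gamma L_PJ(Q)\qquad\text{for all }Q\in\mathcal F^{A}.\tag{2}$$
Their Theorem 11 states that, under their Assumptions A1–A7 and with their regularization coefficients, $m$ samples from any $\nu$ give $\|\varepsilon_k\|_\nu^2\le C_{\rm I}\,m^{-2s/(2s+d)}$ with probability at least $1-\delta/K$. Here $C_{\rm I}$ is the constant defined after their Theorem 14, and it does not involve concentrability.

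**Corollary 7** *In this setting, let their Assumptions A1 and A3–A7 hold, with the same $L_R$ and $L_P$ for all policies that are greedy for a member of $\mathcal F^A$. Then our Assumption A1 holds for a grid whose size $N$ does not depend on $n$ or $m$. REG-LSPI, run on samples from Algorithm 1, satisfies with probability at least $1-2\delta$*
$$\mathrm{Loss}(\pi_K)\le2HK\big(9NA\,C_{\rm I}^{1/2}m^{-s/(2s+d)}+2H\eta\big)+H\gamma^K .$$

Both corollaries are proved in Appendix B.

### 5.4 Limits of Exploration

An *explorer* is any algorithm that knows $\chi$, observes full states, and outputs a sampler. We require only that the expected number of states it observes, including one draw from the sampler, has a finite bound that does not depend on the MDP. We say that an MDP has *resolution* $\zeta$ if the total variation bound in Assumption A1 holds with this $\zeta$, whatever its size. For $S\subset\mathcal X$, we abbreviate $\nu(S\times\mathcal A)$ to $\nu(S)$, and likewise for $d^\pi$.

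**Theorem 8** *Let $\gamma\ge1/2$, $A\ge2$, $0<\zeta\le1$, and let $D\ge1$ be an integer. For every explorer, each of the following holds for some MDP of resolution $\zeta$, some policy $\pi$ and some set $S$.*

*(a) There are $N=D+2$ cells, $d^\pi(S)\ge(\zeta/4)^D$, and $\nu(S)\le4\big(\zeta h/(A-1)\big)^D$ with probability at least $1/2$.*

*(b) There is a single cell, $d^\pi(S)\ge h(\gamma\zeta)^D$, and $\nu(S)\le4(\zeta/A)^D$ with probability at least $1/2$.*

The proof is in Appendix C. Suppose that $\zeta\ge64(1-\gamma)/(A-1)$. Applying Definition 1 to the indicator of $S$ in part (a) shows that a $(C,\eta)$-cover with $\eta\le\frac12(\zeta/4)^D$ must have $C\ge2^{N-4}$, however large the budget. The threshold in Assumption A1 is therefore optimal up to an absolute constant.

In part (b), a bound $d^\pi(S)\le C\nu(S)+\eta$ with $\eta\le\frac12h(\gamma\zeta)^D$ forces $C\ge h(\gamma A)^D/8$. When $\gamma A>1$, no fixed coefficient of the supremum type can be guaranteed as $\eta\to0$, however small $\zeta>0$ is.

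### 5.5 Comparison with Similar Statistical Guarantees

Jin et al. (2020) construct exploratory distributions in finite MDPs, which corresponds to $\zeta=0$. Dong et al. (2019) allow an inexact aggregation, but their regret has a linear term proportional to its error. Methods for metric spaces (Kakade et al., 2003; Sinclair et al., 2023) remove that term by refining the partition, so they pay for exploring at the final resolution. In exchange, they can work under weaker notions of continuity than ours.

For Hölder-smooth Bellman backups, Maran et al. (2024) obtain regret $\tilde O(n^{(s+2d)/(2s+2d)})$, which corresponds to a loss of order $n^{-s/(2s+2d)}$. Corollary 6 improves this exponent for finitely many actions. Hu and Simchi-Levi (2026) determine the minimax regret when the transition densities lie in a Sobolev space, using a version space built for the kernel. Both works allow continuous actions and bound regret, which we do not. Neither produces a sampling distribution for an arbitrary learner.

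Xie et al. (2023) show that the existence of a good $\nu$ permits sample-efficient online RL, given a Bellman-complete function class and global optimization over it. Amortila et al. (2024) compute policy covers with the help of a class of models or weight functions. Theorem 2 needs no such class. Some structure is necessary for a result like Theorem 5: under a cryptographic assumption, exploration can be harder than regression when the abstraction is unknown (Golowich et al., 2024).

## 6. Conclusion and Future Work

With finitely many actions and a partition of resolution of order $(1-\gamma)/A$, exploration is a finite problem. A tabular learner solves it once, and the resulting sampler supplies the concentrability that batch algorithms assume. Accuracy beyond the scale of the cells is then a matter of regression.

Several questions remain. We have not optimized the dependence of $\eta$ on $N$ and $H$. Our results bound the loss of the final policy, and we do not know whether a similar separation is possible for regret. Continuous actions and degenerate noise are not covered. Finally, it would be useful to learn the partition, so that $N$ reflects the dynamics instead of the ambient dimension.

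## Appendix A. Proof of Theorem 2

We repeatedly use one consequence of Assumption A1. If $\chi(x)=\chi(x')$, the positive part $\mu$ of $P(\cdot|x,a)-P(\cdot|x',a)$ has mass at most $\zeta$ and satisfies $\mu\le P(\cdot|x,a)$. Let $f\ge0$ be bounded and $b\ge0$. Since $f\le\sqrt b+\sqrt{(f^2-b)_+}$, the Cauchy–Schwarz inequality gives
$$P_af(x)\le P_af(x')+\mu(f)\le P_af(x')+\zeta\sqrt b+\sqrt{\zeta\,P_a[(f^2-b)_+](x)} .\tag{3}$$

Fix a target $j$. Let $V_L=\mathbb I_{\mathcal X_j}$. For $t<L$, let $V_t=1$ on $\mathcal X_j$ and $V_t=\gamma\max_aP_aV_{t+1}$ elsewhere. Put $v_j=\rho(V_1)$.

Let $\tau_j$ be the time of the first visit to $\mathcal X_j$. By dynamic programming, $v_j=\sup_\pi\mathbb E^\pi[\gamma^{\tau_j-1}\mathbb I\{\tau_j\le L\}]$. Hence
$$\sup_\pi d^\pi(\mathcal X_j\times\mathcal A)\le\sup_\pi\mathbb E^\pi\gamma^{\tau_j-1}\le v_j+1/n .\tag{4}$$

For $t<L$ and $c\ne j$, define
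$$q_t(c,a)=\gamma\inf_{x\in\mathcal X_c}P_aV_{t+1}(x).$$
Call a table *optimistic* if $Q_t(c,a)\ge q_t(c,a)^2$ for all entries.

Backward induction shows that $0\le Y_t\le1$ and $0\le W_t\le1$. Rule (1) gives, for every action including the maximizer,
$$p_t(a|c)\ge\frac\theta{A(g_t(c,a)+\theta)},\qquad\text{and also}\qquad\sum_ap_t(a|c)Q_t(c,a)\ge(1-\theta)U_t(c).\tag{5}$$
Note that $8A\zeta\le\theta\le1/12$.

**Lemma 9** *Consider one episode with an optimistic table. Then $\mathbb E[Y_1]\ge v_j^2/2$. Moreover, for $t<L$, $c\ne j$ and $x\in\mathcal X_c$,*
$$\mathbb E[W_t\mid x_t=x,a_t=a]\ge(1+h)\,q_t(c,a)^2 .$$

**Proof** All conditional expectations at time $t$ refer to an episode that has not stopped before $t$. The table is fixed during the episode, so the process is Markov.

Call $(t,x)$ terminal if $t=L$ or $x\in\mathcal X_j$. At a terminal pair, set $O_t=0$ and let $Q_t$ and $U_t$ both equal $Y_t=V_t(x)\in\{0,1\}$. Define
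$$Z_t(x)=U_t(\chi(x))+\tfrac12\mathbb E[O_t\mid x_t=x].$$
By (5), $\mathbb E[Y_t\mid x_t=x]\ge(1-\theta)Z_t(x)$.

*Step 1.* We prove by backward induction that
$$V_t^2\le(1+2\theta)Z_t .\tag{6}$$
Since $(1-\theta)/(1+2\theta)\ge1/2$, this implies
$$\mathbb E[Y_t\mid x_t=x]\ge V_t(x)^2/2.\tag{7}$$
The first claim of the lemma then follows from (7) and Jensen's inequality.

Inequality (6) is clear at terminal pairs. Let $(t,x)$ be nonterminal, let $c=\chi(x)$, and let $a$ maximize $P_aV_{t+1}(x)$. Write $U,g,p,q$ for the corresponding quantities at $(t,c,a)$, and put
$$S=P_a\big[(V_{t+1}^2-4U)_+\big](x).$$
Jensen's inequality, conditionally on $x_{t+1}$, and (7) at time $t+1$ give
$$\mathbb E[O_t\mid x_t=x]\ge p\,P_a\big[(V_{t+1}^2/4-U)_+\big](x)=pS/4.$$
Thus $Z_t(x)\ge U+pS/8$.

Now apply (3) with $f=V_{t+1}$ and $b=4U$, multiply by $\gamma$, and take the infimum over $x'\in\mathcal X_c$. Optimism gives $q\le\sqrt{(1-g)U}$, so
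$$V_t(x)\le\big(\sqrt{1-g}+2\zeta\big)\sqrt U+\sqrt{8\zeta/p}\,\sqrt{pS/8}.$$
By the Cauchy–Schwarz inequality,
$$V_t(x)^2\le\Big[\big(\sqrt{1-g}+2\zeta\big)^2+8\zeta/p\Big]Z_t(x).$$
The first term in brackets is at most $1-g+8\zeta\le1-g+\theta$. By (5), the second is at most $8A\zeta(g+\theta)/\theta\le g+\theta$. This proves (6).

*Step 2.* Fix a nonterminal $(t,x)$ and any action $a$, and write $U=U_t(c)$ and $q=q_t(c,a)$. We have $W_t=\varphi(Y_{t+1})$, where
$$\varphi(z)=z-(z/2-U)_+=\min\{z,\ z/2+U\}.$$
On $[0,\infty)$ this function is increasing and concave, with $\varphi(0)=0$ and $\varphi(z)\ge z/2$.

Condition on $x_{t+1}=y$, and write $Z'=Z_{t+1}(y)$, $Q'=Q_{t+1}(c_{t+1},a_{t+1})$ and $O'=O_{t+1}$. Since $Y_{t+1}=Q'+O'$ and $Q'\le Z'$,
$$W_t\ge Q'+O'/2-(Z'/2-U)_+ .$$
By (5), the conditional mean of $Q'+O'/2$ is at least $(1-\theta)Z'$. Using (6) and the properties of $\varphi$, we obtain
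$$\mathbb E[W_t\mid x_t,a_t,x_{t+1}=y]\ge\varphi(Z')-\theta Z'\ge(1-2\theta)\varphi(Z')\ge(1-4\theta)\,\varphi\big(V_{t+1}(y)^2\big).$$

For every real $v$ we have $\varphi(v^2)\ge2qv-q^2$. Indeed, $v^2\ge2qv-q^2$, and
$$v^2/2+U-(2qv-q^2)=(v-2q)^2/2+U-q^2\ge0$$
by optimism. Also $P_aV_{t+1}(x)\ge(1+h)q$, because $\gamma(1+h)\le1$. Integrating over $y$ gives
$$\mathbb E[W_t\mid x_t=x,a_t=a]\ge(1-h/3)(1+2h)q^2\ge(1+h)q^2 .\qquad ■$$

**Lemma 10** *With probability at least $1-4NALn\,e^{-\ell}$, the table for target $j$ is optimistic in all $n$ episodes.*

**Proof** Consider an entry with $w=q_t(c,a)^2>0$. Let $\lambda=h/(2\beta)=3\ell/h$, and put
$$\Phi(Q)=(w/Q)^\lambda,\qquad b=e^{h/2}(1+h/2)^{-\lambda}.$$
Since $\ln(1+h/2)\ge h/3$, we have $b\le2e^{-\ell}$. Since $w\le\gamma\le1/(1+h)$, we have $\Phi(1)\le b$.

Suppose that the entry is visited in an episode with an optimistic table, and that its value changes from $Q$ to $Q^+$. Condition on the history up to and including the visit.

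If $Q>(1+h/2)w$, then $Q^+\ge Qe^{-\beta}$, and so $\Phi(Q^+)\le b$.

Otherwise, we use $\Phi(Q^+)\le\Phi(1)+\Phi(Q)e^{-h(W_t-Q)/2}$. As $W_t\in[0,1]$, convexity and Lemma 9 give
$$\mathbb E\,e^{-hW_t/2}\le\exp\big(-(1-e^{-h/2})\,\mathbb EW_t\big)\le\exp\big(-\tfrac h2(1-\tfrac h4)(1+h)w\big)\le e^{-hQ/2}.$$
The last step uses $(1-h/4)(1+h)\ge1+h/2$.

In both cases $\mathbb E\,\Phi(Q^+)\le\Phi(Q)+b$. Sum these potentials over the at most $NAL$ entries, and stop at the first table that is not optimistic. After $n$ episodes, the stopped sum has expectation at most $NAL(n+1)b$. It exceeds 1 if optimism has failed. Markov's inequality finishes the proof. ■

Let $s_j=n^{-1}\sum_k\mathbb P^{\pi_{j,k}}\{c_\tau=j\}$, where the probabilities refer to fresh episodes.

**Lemma 11** *With probability at least $1-\delta$, for all $j$,*
$$v_j^2\le8s_j+32NALH^2\ell^2/n .$$

**Proof** Fix $j$. Each update satisfies
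$$\beta(Q-W_t)\le\ln Q-\ln Q^+,\qquad 1/Q^+\le e^{\beta Q}/Q\le1/Q+1.$$
The second inequality shows that all entries stay at least $1/(n+1)$.

By construction, $Q_t(c_t,a_t)-W_t=Y_t-Y_{t+1}$. Let $I_k$ be the indicator that episode $k$ reaches $\mathcal X_j$, and let $Y_1^k$ be its value of $Y_1$. Summing over all updates gives the deterministic bound
$$\sum_k(Y_1^k-I_k)\le\frac{NAL\ln(n+1)}\beta\le6NALH^2\ell^2 .\tag{8}$$

A $[0,1]$-valued variable $\xi$ with mean $\mu$ satisfies $\mathbb Ee^{-\xi}\le e^{-\mu/2}$ and $\mathbb Ee^{\xi}\le e^{2\mu}$. By the associated supermartingales, each of the inequalities
$$\sum_kY_1^k\ge\tfrac12\sum_k\mathbb E[Y_1^k\mid\text{past}]-\ell,\qquad\sum_kI_k\le2ns_j+\ell$$
fails with probability at most $e^{-\ell}$.

On the event of Lemma 10, Lemma 9 gives $\mathbb E[Y_1^k\mid\text{past}]\ge v_j^2/2$ for all $k$. Together with (8), this yields
$$nv_j^2/4\le2ns_j+2\ell+6NALH^2\ell^2,$$
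which implies the claim. The total failure probability over all $j$ is at most $6N^2ALn\,e^{-\ell}=\delta$. ■

**Proof of Theorem 2** We work on the event of Lemma 11. Fix a policy $\pi$, let $d$ be the state marginal of $d^\pi$, and put $m_j=d(\mathcal X_j)$. By (4) and Lemma 11,
$$m_j\le\sqrt{8s_j}+e_n,\qquad e_n=H\ell\sqrt{32NAL/n}+1/n,\tag{9}$$
and $\frac76Ne_n\le\eta$.

Define the measures
$$\sigma_j(\cdot)=\frac1n\sum_k\mathbb P^{\pi_{j,k}}\{x_\tau\in\cdot\cap\mathcal X_j\},\qquad\sigma=\frac1N\sum_j\sigma_j .$$
The measure $\sigma_j$ has mass $s_j$. An episode that starts in $\mathcal X_j$ stops at once, so $\rho\le N\sigma$. By the definition of the sampler, the state marginal $\nu_{\mathcal X}$ of $\nu$ satisfies
$$\sigma\bar P^i\le2^{i+1}\nu_{\mathcal X}\qquad(i\ge0).\tag{10}$$

For bounded $f\ge0$ on $\mathcal X$, put $\Gamma f=\sqrt{\zeta A\,\bar P(f^2)}$. Let $u_j=\max_a\sigma_j(P_af)/s_j$ if $s_j>0$, and $u_j=\|f\|_\infty$ otherwise. Apply (3) with $b=0$, average over $x'\sim\sigma_j/s_j$, and use $P_a\le A\bar P$. This gives
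$$P_af(x)\le u_j+\Gamma f(x)\qquad(x\in\mathcal X_j),$$
which holds trivially when $s_j=0$. We also have $u_j\le\|f\|_\infty$ and $s_ju_j^2\le A\,\sigma_j\bar P(f^2)$.

The flow equation for occupancy measures is $d(f)=h\rho(f)+\gamma\int P_af(x)\,d^\pi(dx,da)$. With (9) and the Cauchy–Schwarz inequality over $j$, it gives
$$\begin{aligned}d(f)&\le\rho(f)+\sum_jm_ju_j+d(\Gamma f)\\&\le\sqrt{N\sigma(f^2)}+N\sqrt{8A\,\sigma\bar P(f^2)}+Ne_n\|f\|_\infty+d(\Gamma f).\end{aligned}\tag{11}$$

Apply (11) to $f_i=\Gamma^if$, for which $f_i^2=(\zeta A)^i\bar P^i(f^2)$. Since $2\zeta A\le1/49$, inequality (10) yields
$$\sigma(f_i^2)\le2\cdot49^{-i}\|f\|^2_{\nu_{\mathcal X}},\qquad\sigma\bar P(f_i^2)\le4\cdot49^{-i}\|f\|^2_{\nu_{\mathcal X}} .$$
Moreover, $\|f_i\|_\infty\le7^{-i}\|f\|_\infty$, so $d(f_i)\to0$. Summing over $i$ gives
$$d(f)\le\tfrac76\big(\sqrt{2N}+N\sqrt{32A}\big)\|f\|_{\nu_{\mathcal X}}+\tfrac76Ne_n\|f\|_\infty\le9N\sqrt A\,\|f\|_{\nu_{\mathcal X}}+\eta\|f\|_\infty .$$

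For a bounded function $F$ on $\mathcal X\times\mathcal A$, take $f=\max_a|F(\cdot,a)|$. The sampler's last action is uniform, so $\|f\|_{\nu_{\mathcal X}}\le\sqrt A\,\|F\|_\nu$. This proves (a).

For (b), let $m_j^*$ be the supremum of $m_j$ over all policies. It also obeys (9). If $m_j^*>0$, then $e_n\le\eta/N\le m_j^*/2$. Hence $m_j\le2\sqrt{8s_j}$ for every $j$. Repeating the argument with this bound in place of (9) gives (b). ■

## Appendix B. Proofs for Sections 5.2 and 5.3

**Proof of Lemma 4** Put $E_k=\sup_\pi d^\pi(|\varepsilon_k|)$. It suffices to show that $\mathrm{Loss}(\hat\pi)\le2H\sum_kE_k+H\gamma^K$. Let $\pi^*$ be an optimal deterministic stationary policy.

*API.* Let $P^\pi$ be the state-action kernel of $\pi$, and let $M_k=(I-\gamma P^{\pi_k})^{-1}$. We have $\hat Q^{(k)}-Q^{\pi_k}=M_k\varepsilon_k$. Since $T^{\pi_{k+1}}\hat Q^{(k)}\ge T^{\pi_k}\hat Q^{(k)}$, we also have $\hat Q^{(k)}-Q^{\pi_{k+1}}\le M_{k+1}\varepsilon_k$.

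Put $\Delta_k=V^*-V^{\pi_k}$. Using $\hat Q^{(k)}(x,\pi^*(x))\le\hat Q^{(k)}(x,\pi_{k+1}(x))$, we get
$$\Delta_{k+1}(x)\le\gamma P_{\pi^*(x)}\Delta_k(x)+(M_k|\varepsilon_k|)(x,\pi^*(x))+(M_{k+1}|\varepsilon_k|)(x,\pi_{k+1}(x)).$$
Unroll this recursion and integrate against $\rho$. The term with $\Delta_0$ contributes at most $H\gamma^K$. Each of the other $2K$ terms is part of the discounted sum of some $|\varepsilon_k|$ under a policy that follows $\pi^*$ and then switches. It is therefore at most $HE_k$.

*FQI.* Let $\mathcal R(\pi)$ be the expected discounted reward of the first $K$ steps, and let $\hat V=\max_a\hat Q^{(K)}(\cdot,a)$. Telescoping gives
$$\rho(\hat V)-\mathcal R(\pi)\ge\mathbb E^\pi\sum_{t=1}^K\gamma^{t-1}\varepsilon_{K-t}(x_t,a_t)$$
for every $\pi$, with equality for $\hat\pi$. The $t$th term has absolute value at most $HE_{K-t}$. Hence $\mathcal R(\pi^*)-\mathcal R(\hat\pi)\le2H\sum_kE_k$. The steps after time $K$ contribute at most $H\gamma^K$. ■

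**Proof of Corollary 6** Taking $V$ to be an indicator shows that the transitions are Hölder continuous in total variation, with exponent $\min\{s,1\}$. Spend half of the episodes on Corollary 3, with dyadic grids and $\delta=1/n$. Spend the rest on $K=\lceil H\ln n\rceil$ iterations of FQI, each with $m=\lfloor n/(2K)\rfloor$ samples. Small $n$ are absorbed into the constant.

For the regression, fit truncated least-squares piecewise polynomials, separately for each action, on half of the $m$ samples. Do this for all degrees up to $\ln m$ and all dyadic grids with at most $m$ cubes. Select one of these $O(\ln^2m)$ fits on the other half.

We use two distribution-free results of Györfi et al. (2002) for bounded responses.

- Truncated least squares on a linear space of dimension $D$ has expected squared error at most $O(D\ln m/m)$ plus 8 times the squared approximation error (their Theorem 11.3).
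- Hold-out selection among $M$ bounded candidates loses at most a constant factor and an additive $O((1+\ln M)/m)$ (their Theorem 7.1).

The members of $\mathcal G$ have Hölder norm at most $(1+H)B$ for each action. Taylor approximation therefore gives $\epsilon_m=O((\ln m/m)^{s/(2s+d)})$. Lemma 4, applied as in Theorem 5, completes the proof. ■

**Proof of Corollary 7** Fix an action $a_1$ and let $Q_0(x,a)=\mathbb I\{a=a_1\}$. For $f\in\mathcal F$, let $\pi$ be greedy for $fQ_0$, and put $S=\{x:\pi(x)=a_1\}$. Then $\{f>0\}\subset S\subset\{f\ge0\}$, and
$$T^\pi Q_0-T^\pi0=\gamma P(S|\cdot,\cdot).$$
Their Assumption A3 states that $J(Q(\cdot,a))\le J(Q)$. With (2), it gives
$$\gamma J(P(S|\cdot,a))\le2L_R+\gamma L_PJ(Q_0).$$
By the Sobolev embedding theorem, there are constants $B,b>0$, independent of $f$, such that $|P(S|x,a)-P(S|x',a)|\le B|x-x'|^b$.

Fix $x$, $x'$ and $a$, and take a Hahn decomposition of $P(\cdot|x,a)-P(\cdot|x',a)$. Approximate its two parts from inside by compact sets. Some smooth $f\in\mathcal F$ is positive on the first compact set and negative on the second. For this $f$, the difference $P(S|x,a)-P(S|x',a)$ is as close as we like to the total variation distance. That distance is therefore at most $B|x-x'|^b$, and a fine enough grid satisfies Assumption A1.

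The loss bound follows from Theorem 2, their Theorem 11 with a union bound over the iterations, and Lemma 4 with $\|\varepsilon_k\|_\infty\le2H$. ■

## Appendix C. Proof of Theorem 8

We hide random labels in a state space so large that no state is seen twice, a device also used by Foster et al. (2022).

*Construction.* Let $\mathcal X=\{0,\dots,D+1\}\times[0,1)$, and call the first coordinate the level. Episodes start at level 1. The second coordinate $u$ is uniform and is drawn afresh at every step. All rewards are zero, and $S$ is level $D+1$.

Divide $[0,1)$ into $M$ equal intervals and give them i.i.d. *keys*. Certain actions are *attempts*. At level $1\le i\le D$, an attempt that equals the key of the current interval moves to level $i+1$ with probability $\zeta$. In all other cases an attempt moves to level 0.

- For (a), one action keeps the level unchanged and the other $A-1$ are attempts. A key equals each attempt with probability $\omega=h/(A-1)$ and is blank otherwise. Levels 0 and $D+1$ are absorbing. The cells are the levels.
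- For (b), all actions are attempts, and a key equals each of them with probability $\omega=1/A$. Levels 0 and $D+1$ lead to level 0. There is one cell.

In both cases the resolution is $\zeta$.

*The explorer.* Suppose that it observes at most $B$ states in expectation, including one draw from its sampler. For any $B'$, the probability that some interval occurs twice is at most $B/B'+B'^2/M$. This can be made arbitrarily small by taking $B'$ and then $M$ large.

The key of a new interval is independent of the past, so an attempt there succeeds with probability at most $\zeta\omega$. To reach $S$, the draw needs $D$ successful attempts in a row. Averaging over the keys, we get $\mathbb E\,\nu(S)\le\frac32(\zeta\omega)^D$ for large $M$. By Markov's inequality,
$$\mathbb P\{\nu(S)>4(\zeta\omega)^D\}\le3/8 .$$

In case (a), for large $M$, the fraction $\phi$ of nonblank keys is at least $2h/3$ with probability at least $7/8$. So in both cases there is a choice of keys for which the displayed event has probability at most $3/7$, and in case (a) it can be chosen with $\phi\ge2h/3$.

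*The comparison policy.* In case (b), always playing the key gives $d^\pi(S)=h(\gamma\zeta)^D$.

In case (a), let $\pi$ wait until the key is not blank and then play it. The discounted probability of passing one level is
$$\frac{\zeta\gamma\phi}{h+\gamma\phi}\ge\frac\zeta4,$$
because $\gamma\phi\ge h/3$. Since $S$ is absorbing, $d^\pi(S)\ge(\zeta/4)^D$. ■
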